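# THE BAYESIAN BOOTSTRAP AND A CONVERSE BERNSTEIN–VON MISES THEOREM

Claude

*Autonomous unpublished manuscript*

Consider any prior on a dominated model whose posterior contracts at the true distribution faster than $n^{-1/4}$ in Hellinger distance, and a smooth real functional with a bounded efficient influence function. We prove that the equal-tailed credible intervals have at least nominal asymptotic coverage, at all levels and along the least favorable local alternatives, if and only if the Bernstein–von Mises theorem holds. For values of the distribution function and for smooth functions of bounded moments, this means that the posterior agrees to first order with the Bayesian bootstrap. Agreement of a single posterior quantile is also equivalent. The exponent $1/4$ cannot be lowered.

*Key words and phrases.* Bayesian bootstrap, Bernstein–von Mises theorem, credible interval, coverage.

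## 1. Introduction

Suppose that $\mathbf X=(X_1,\dots,X_n)$ is a random sample from an unknown distribution $F$ and that an interval is wanted for a functional $\psi(F)$. A Bayesian chooses a prior for $F$ and reports two quantiles of the posterior law of $\psi(F)$. The Bayesian bootstrap (BB) of Rubin (1981) needs no prior. It reports quantiles of $\psi(D_n)$, where

$$D_n=\sum_{i=1}^n W_i\,\delta_{X_i}\tag{1.1}$$

and $(W_1,\dots,W_n)$ is uniform on the simplex.

Lo (1987) asked whether the two answers agree in large samples. He proved that they do, for a range of functionals, when the prior is a Dirichlet process, and that the bootstrap of Efron (1979) has the same limit. Weng (1989) and Ray and van der Vaart (2021) refined these results. The agreement is an instance of the Bernstein–von Mises (BvM) property: the posterior is asymptotically normal, centered at an efficient estimator, with the efficient variance.

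For other priors the BvM property can fail [Castillo (2012), Rivoirard and Rousseau (2012)], and much work has gone into sufficient conditions for it. See Bickel and Kleijn (2012), Castillo and Nickl (2014), Castillo and Rousseau (2015), Franssen, Nguyen and van der Vaart (2024) and Rosa (2026). The main reason for wanting the property is that it turns credible intervals into confidence intervals. One may ask whether it is needed for that purpose. A posterior that is not normal, or that is wider than the BB, might still give valid intervals. For parameters that cannot be estimated at the rate $n^{-1/2}$ this does happen, since an undersmoothing prior can give conservative credible sets [Knapik, van der Vaart and van Zanten (2011)].

We prove that it does not happen in the usual semiparametric regime. Let the model be dominated, let $\psi$ be smooth with a bounded efficient influence function, and let the posterior contract at Hellinger rate $o(n^{-1/4})$. The prior is otherwise arbitrary. Then the following are equivalent.

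1. The BvM property holds.
2. The equal-tailed credible intervals of all levels have at least nominal asymptotic coverage along the least favorable local alternatives.
3. One posterior quantile agrees with the corresponding efficient confidence limit to within $o_P(n^{-1/2})$.

In this regime, therefore, the posterior either reproduces the BB limit or gives intervals that undercover.

**EXAMPLE 1.1.** Let the true density on $[0,1]$ be positive and Hölder of order $s>1/2$. Take any prior that attains the rate $n^{-s/(2s+1)}$ up to a logarithmic factor, as many Gaussian process, random series and mixture priors do [Ghosal and van der Vaart (2017)]. Fix $x\in(0,1)$. Either the credible intervals for $F(x)$ agree with the BB intervals to first order, or there are a level and a sequence of densities, converging to the truth in Hölder norm, along which the lower limit of the coverage is below the nominal value.

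The proof has two parts. First, replacing about $n^{1/2}$ of the observations tilts the posterior exponentially. This shows that every tight limit of the posterior is the BB limit multiplied by a random measure independent of the efficient estimator. Second, an inequality between the variance of a distribution and the coverage of its central intervals shows that valid intervals force this measure to be Lebesgue measure.

Section 2 describes the limits, and Section 3 gives the converse theorem. Section 4 treats the distribution function and moments. Section 5 shows that both theorems fail at every rate $n^{-\beta}$ with $\beta<1/4$. The remaining proofs are in Section 6.

**REMARK 1.1.** The closest earlier result known to us is Theorem 2.1 of Castillo and Rousseau (2015). Under a uniform expansion of the likelihood, it reduces the BvM property to the behavior of a ratio of integrated likelihoods under a shift of the parameter. We perturb the data instead, need no such expansion, and deduce the BvM property from coverage. The theory of matching priors [Welch and Peers (1963)] concerns higher-order coverage for smooth parametric priors.

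Several ideas used below have precedents. The link between posterior spread and sensitivity to the data is used by Efron (2015). The independence argument is modeled on the convolution theorem of Hájek (1970). The treatment of boundary terms in Lemma 6.4 resembles the admissibility proof of Hodges and Lehmann (1951). In the normal location model, a linear posterior mean or median characterizes the normal priors [Diaconis and Ylvisaker (1979), Barnes, Dytso, Liu and Poor (2024)]; Lemma 6.5 is a result of that kind.

## 2. Limits of posterior distributions

Let $\mathcal M$ be a family of distributions $F$ with jointly measurable densities $p_F(x)$ relative to a $\sigma$-finite measure $\mu$. The true distribution $F_0\in\mathcal M$ has density $p_0$. The prior $\Pi$ on $\mathcal M$ may depend on $n$, and $\Pi(\cdot\mid\mathbf X)$ is given by Bayes's formula.

Write $Ff=\int f\,dF$, and let $F_n$ be the empirical distribution. The Hellinger distance is $H(F,G)=\|p_F^{1/2}-p_G^{1/2}\|_{L^2(\mu)}$, and $d$ is the Prokhorov distance. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Probability statements refer to $F_0$ unless another law is named.

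Let $\psi:\mathcal M\to\mathbb R^r$ be measurable. We assume that there are measurable sets $B_n\subset\mathcal M$ with the following properties.

**A1.** With probability tending to one the posterior is defined, $\Pi(B_n\mid\mathbf X)\to1$ in probability, and $\varepsilon_n=\sup_{F\in B_n}H(F,F_0)=o(n^{-1/4})$.

**A2.** There is a bounded measurable $\mathbb R^r$-valued function $g$ with $F_0g=0$ and $F_0gg^T=I$ such that

$$\sup_{F\in B_n}|\psi(F)-\psi(F_0)-Fg|=o(n^{-1/2}).$$

Any nonsingular covariance can be reduced to $I$ by a linear change of $\psi$. Given A1, condition A2 holds whenever the remainder in it is $O(H^2(F,F_0))$.

Let $G_n$ be the posterior law of $n^{1/2}\{\psi(F)-\psi(F_0)\}$, and put $Z_n=n^{1/2}F_ng$. The *BvM property* is the statement

$$d\big(G_n,N(Z_n,I)\big)\to0\quad\text{in probability}.\tag{2.1}$$

By Theorem 4.1 of Lo (1987) and the Cramér–Wold device,

$$d\big(\mathcal L\{n^{1/2}D_ng\mid\mathbf X\},N(Z_n,I)\big)\to0\quad\text{a.s.}\tag{2.2}$$

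Thus (2.1) says that the posterior agrees with the BB of the linear part of $\psi$.

For $h\in\mathbb R^r$ and large $n$, define the distribution

$$P_{n,h}=(1+n^{-1/2}h\cdot g)F_0.\tag{2.3}$$

For a probability measure $\rho$ on $\mathbb R^r$, let $\tau_z\rho$ be the probability measure proportional to $e^{z\cdot u}\rho(du)$, when this is integrable. Call $G_n$ *tight* if $G_n\{|u|>M_n\}\to0$ in probability whenever $M_n\to\infty$.

**THEOREM 2.1.** *Assume A1 and A2, and suppose that $G_n$ is tight. Every subsequence has a further subsequence along which the following holds. There is a random probability measure $\rho$ with everywhere finite Laplace transform such that, for every $h$ and under sampling from $P_{n,h}$,*

$$(Z_n,G_n)\to(Z+h,\ \tau_{Z+h}\rho)\quad\text{in distribution},\tag{2.4}$$

*where $Z$ is $N(0,I)$ and independent of $\rho$.*

With $\pi(du)=e^{|u|^2/2}\rho(du)$ we have

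$$\tau_z\rho(du)\propto e^{-|u-z|^2/2}\,\pi(du).\tag{2.5}$$

The first factor is the BB limit. All influence of the prior and of the nuisance parameters is carried by $\pi$, which is asymptotically independent of $Z_n$.

If $\pi$ is Lebesgue measure, we get (2.1). An exponential density gives a normal law with a displaced center, and a mixture of exponential densities gives a mixture of such laws. These are the kinds of failure found in the papers cited above.

## 3. Credible intervals and the bootstrap

In this section $r=1$. For a law $G$ on the line and $0<\alpha<1$, put

$$I_\alpha(G)=\{t:\ G(-\infty,t]\ge\alpha/2,\ \ G[t,\infty)\ge\alpha/2\}.\tag{3.1}$$

The credible interval for $\psi(F)$ is $C_n(\alpha)=\psi(F_0)+n^{-1/2}I_\alpha(G_n)$, which does not depend on $F_0$. This is the largest version of the equal-tailed interval, so the converse below applies to every other version too.

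The next condition says that $g$ is the efficient influence function.

**A3.** For each real $h$ there are $F_{n,h}\in\mathcal M$ such that $n^{1/2}H(F_{n,h},P_{n,h})\to0$ and $n^{1/2}\{\psi(F_{n,h})-\psi(F_0)\}\to h$.

One more condition is needed only for posterior means.

**A4.** $n^{1/2}\int_{B_n^c}|\psi(F)-\psi(F_0)|\,\Pi(dF\mid\mathbf X)\to0$ in probability.

**THEOREM 3.1.** *Assume A1–A3. The following are equivalent.*

*(a) The BvM property (2.1) holds.*

*(b) For every real $h$ and every $\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}\ \Pr\nolimits_{F_{n,h}}\{\psi(F_{n,h})\in C_n(\alpha)\}\ \ge\ 1-\alpha.\tag{3.2}$$

*(c) For some $v\in(0,1)$, a $v$-quantile of $G_n$ equals $Z_n+\Phi^{-1}(v)+o_P(1)$.*

*If A4 also holds, these are equivalent to the following.*

*(d) The mean of $G_n$ equals $Z_n+o_P(1)$.*

*When (a) holds, the probability in (3.2) tends to $1-\alpha$.*

Tightness is not assumed here. Conditions (c) and (d) show that a posterior with the right center cannot have the wrong spread or shape. Condition (b) gives the following.

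**COROLLARY 3.1.** *Under A1–A3, if the coverage in (3.2) has upper limit greater than $1-\alpha$ for some $(h,\alpha)$, then it has lower limit less than $1-\alpha'$ for some $(h',\alpha')$.*

**PROOF.** Otherwise (b) would hold, hence (a), and all the coverages would converge to their nominal values. □

**REMARK 3.1.** Our proof of (b) ⇒ (a) uses all levels $\alpha$. We do not know whether one level suffices. Efron's bootstrap has the limit (2.2) as well, so Theorem 3.1 does not separate the two bootstraps.

## 4. The distribution function and moments

Let $\psi(F)=Ff$, with $f$ bounded and of positive variance under $F_0$. After scaling, A2 holds with no remainder. Condition A3 holds with $F_{n,h}=P_{n,h}$ if these distributions belong to $\mathcal M$. They need not be in the support of the prior.

The alternatives may also be taken smooth. In the setting of Example 1.1, choose smooth functions $k_n$ with $\int k_n=0$ and $k_n\to gp_0$ in $L^2$, converging slowly enough that their Hölder norms are $o(n^{1/2})$. The densities $p_0+hn^{-1/2}k_n$ satisfy A3 and converge to $p_0$ in Hölder norm. Hence (b) follows from uniform asymptotic coverage, at all levels, over any Hölder ball with $p_0$ in its interior. This also proves the assertion of Example 1.1.

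**COROLLARY 4.1.** *Let the observations be real. Assume A1, and assume A3 for the standardized functional $F(x)$ at each $x$ with $0<F_0(x)<1$. The following are equivalent.*

*(i) Whenever $0<F_0(x_1)<\dots<F_0(x_r)<1$, the distance $d$ between the posterior law of $(n^{1/2}\{F(x_j)-F_n(x_j)\})_{j\le r}$ and the BB law of $(n^{1/2}\{D_n(x_j)-F_n(x_j)\})_{j\le r}$ tends to zero in probability.*

*(ii) For each such $x$, the credible intervals for $F(x)$ satisfy (b).*

*(iii) For each such $x$, a posterior median of $F(x)$ equals $F_n(x)+o_P(n^{-1/2})$.*

*If $\Pi(B_n^c\mid\mathbf X)=o_P(n^{-1/2})$, these are also equivalent to the following.*

*(iv) For each such $x$, the predictive probability $\Pr(X_{n+1}\le x\mid\mathbf X)$ equals $F_n(x)+o_P(n^{-1/2})$.*

Berti, Crimaldi, Pratelli and Rigo (2009) give sufficient conditions for (iv) under the Bayesian joint law of the sample. Here the truth is fixed, and (iv) determines all the finite-dimensional limits of the posterior. We make no claim about tightness in the supremum norm.

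Next let $\psi(F)=\chi(Ff_1,\dots,Ff_k)$, with bounded $f_j$, a twice continuously differentiable $\chi$, and a nondegenerate linear part at $F_0$. The mean and variance on a bounded interval are examples. Since $|Ff_j-F_0f_j|\le2\|f_j\|_\infty H(F,F_0)$, condition A2 follows from A1 after scaling. By (2.2) and the delta method, (a) is then the approximation studied by Lo (1987), in probability:

$$d\Big(\mathcal L\{n^{1/2}[\psi(F)-\psi(F_n)]\mid\mathbf X\},\ \mathcal L\{n^{1/2}[\psi(D_n)-\psi(F_n)]\mid\mathbf X\}\Big)\to0.$$

The Dirichlet process itself does not satisfy A1 at a continuous $F_0$. Lo's theorems cover that case.

## 5. Slowly contracting posteriors

A prior can give conservative intervals at all levels if it contracts more slowly than A1 allows.

**THEOREM 5.1.** *Let $0<\beta<1/4$. There are a distribution $F_0$ on four points, a linear functional satisfying A2 and A3, and a prior not depending on $n$, such that the posterior contracts at Hellinger rate $O(n^{-\beta})$ and*

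$$d\big(G_n,N(Z_n,2)\big)\to0\quad\text{in probability}.\tag{5.1}$$

*Consequently (b) and (c) hold, while (a) and the conclusion of Theorem 2.1 fail.*

**PROOF.** Let $\mathcal M$ consist of all distributions on $\{\pm1,\pm2\}$, and let $F_0$ be uniform on $\{\pm1\}$. Put $g(x)=\operatorname{sgn}x$ and $\psi(F)=Fg$. Define $\gamma>1$ by $\beta=1/(2\gamma+2)$. For $|t|<\eta<1/2$, let

$$F_{\eta,t}\{\pm1\}=\tfrac12(1-\eta)(1\pm t),\qquad F_{\eta,t}\{\pm2\}=\tfrac12(\eta\pm t).$$

Then $\psi(F_{\eta,t})=(2-\eta)t$ and $H^2(F_{\eta,t},F_0)\le3\eta$. Give $(\eta,t)$ the prior density proportional to

$$\exp\{-\eta^{-\gamma}-\tfrac12\gamma\eta^{-\gamma-1}t^2\}.$$

Under $F_0$ the likelihood is proportional to $(1-\eta)^n\Lambda_n(n^{1/2}t)$, where $\Lambda_n(a)=\prod_i(1+an^{-1/2}X_i)$. We have $\log\Lambda_n(a)\le aZ_n-a^2/3$ for $|a|\le n^{1/2}/2$. Also $\log\Lambda_n(a)=aZ_n-a^2/2+o(1)$ uniformly on bounded sets.

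Put $\eta_n=(\gamma/n)^{1/(\gamma+1)}$, $s=\eta/\eta_n$ and $\omega(s)=s+s^{-\gamma}/\gamma$. Then $n\eta+\eta^{-\gamma}=n\eta_n\omega(s)$, and $\omega$ has a unique minimum at $s=1$. Given $\delta>0$, choose $b>0$ such that $\omega(s)\ge\omega(1)+2b$ for $|s-1|\ge\delta$. The unnormalized posterior mass of that region is at most

$$O_P(1)\,e^{-n\eta_n(\omega(1)+2b)}.$$

Since $n^{1/2}\eta_n\to\infty$, the region $|s-1|\le\delta'$, $|t|\le n^{-1/2}$ lies in the support of the prior. For small $\delta'$ its mass is at least

$$\eta_nn^{-1/2}\,e^{-n\eta_n(\omega(1)+b)-O_P(1)}.$$

As $n\eta_n$ grows like a positive power of $n$, it follows that $s\to1$ in posterior probability. This gives the contraction rate $\eta_n^{1/2}\asymp n^{-\beta}$.

Given $\eta$, the posterior density of $a=n^{1/2}t$ is proportional to $\Lambda_n(a)\exp(-s^{-\gamma-1}a^2/2)$ on $|a|<n^{1/2}\eta$. By dominated convergence, its law merges with $N(Z_n/2,1/2)$ as $n\to\infty$ and $s\to1$. Since $n^{1/2}\psi=(2-\eta)a$, we obtain (5.1).

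By contiguity, the coverage in (3.2) tends to $2\Phi(2^{1/2}\Phi^{-1}(1-\alpha/2))-1>1-\alpha$. Condition (c) holds with $v=1/2$. Finally, $\tau_{-Z}N(Z,2)=N(-Z,2)$ is not independent of $Z$, so (2.4) fails. □

In this example $F_0$ is on the boundary of the simplex. The borderline rate $\varepsilon_n\asymp n^{-1/4}$ is not settled here.

## 6. Proofs

The log likelihood ratio of $P_{n,h}^n$ to $F_0^n$ is $h\cdot Z_n-|h|^2/2+o_P(1)$, so these laws are mutually contiguous. We begin by coupling them.

Fix a finite set of values of $h$, including $0$. Choose $M\ge1$ with $|h\cdot g|\le M/2$ for all of them, and put $Q_h=(1+h\cdot g/M)F_0$. Then

$$P_{n,h}=(1-Mn^{-1/2})F_0+Mn^{-1/2}Q_h.\tag{6.1}$$

Let $K$ be binomial with parameters $n$ and $Mn^{-1/2}$. Given $K$, draw $\xi_1,\dots,\xi_{n-K}$ from $F_0$ and, for each $h$, draw $Y_1^h,\dots,Y_K^h$ from $Q_h$, all independently. Arranging the $\xi_i$ and the $Y_j^h$ in random order gives a sample $\mathbf X^h$ from $P_{n,h}$. Write $Z_n^h$ and $G_n^h$ for $Z_n$ and $G_n$ computed from $\mathbf X^h$.

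Put $U(F)=n^{1/2}Fg$, and let $\nu_n^h$ be the probability measure on $B_n$ proportional to

$$e^{h\cdot U(F)}\prod_{i\le n-K}p_F(\xi_i)\ \Pi(dF).\tag{6.2}$$

The total mass in (6.2) is finite a.s., and it is positive whenever $\Pi(B_n\mid\mathbf X^0)>0$. So $\nu_n^h$ is defined with probability tending to one. Let $\Gamma_n^h$ be the law of $U$ under $\nu_n^h$. By construction, $\Gamma_n^h=\tau_h\Gamma_n^0$.

**LEMMA 6.1.** *Assume A1 and A2. With probability tending to one, the restriction of $\Pi(\cdot\mid\mathbf X^h)$ to $B_n$ has a density $\lambda$ relative to $\nu_n^h$. For any sequence of bounded measurable functions $w_n\ge0$ on $B_n$,*

$$\int w_n|\lambda-1|\,d\nu_n^h\le o_P(1)\int w_n\,d\nu_n^h.\tag{6.3}$$

*Moreover,*

$$Z_n^h=Z_n^0+h+o_P(1),\qquad d(G_n^h,\Gamma_n^h)=o_P(1).\tag{6.4}$$

**PROOF.** All bounds are uniform over $F\in B_n$. Put $R_F=p_F/p_0$ on $\{p_0>0\}$, and $c_F=Q_hR_F$. We have $F\{p_0=0\}\le\varepsilon_n^2$ and $Fg=O(\varepsilon_n)$. Hence

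$$c_F=1+h\cdot Fg/M+O(\varepsilon_n^2),\qquad \log c_F=h\cdot Fg/M+O(\varepsilon_n^2).$$

Since $K=Mn^{1/2}+O_P(n^{1/4})$,

$$K\log c_F=h\cdot U(F)+O_P(n^{1/4}\varepsilon_n+n^{1/2}\varepsilon_n^2)=h\cdot U(F)+o_P(1).\tag{6.5}$$

Let $\tilde Q_F=(R_F/c_F)Q_h$. Since $Q_h\le\frac32F_0$ and $c_F=1+O(\varepsilon_n)$, we have $H(\tilde Q_F,Q_h)=O(\varepsilon_n)$. The variable

$$L_F=c_F^{-K}\prod_{j\le K}R_F(Y_j^h)$$

is the likelihood ratio of $\tilde Q_F^K$ to $Q_h^K$. Therefore

$$E\big[\,|L_F-1|\ \big|\ K,\xi\,\big]\le2K^{1/2}H(\tilde Q_F,Q_h)=o_P(1).$$

The measure $\nu_n^h$ depends only on $(K,\xi)$. Fubini's theorem and Markov's inequality thus give (6.3) with $L_F$ in place of $\lambda$.

By Bayes's formula and (6.5), $\lambda(F)=\kappa e^{\delta(F)}L_F$, where $\kappa$ does not depend on $F$ and $\sup_{B_n}|\delta|=o_P(1)$. By contiguity, $\int\lambda\,d\nu_n^h=\Pi(B_n\mid\mathbf X^h)\to1$. Taking $w_n=1$ in the bound for $L_F$ shows that $\kappa\to1$ in probability, and (6.3) follows.

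The case $w_n=1$ and A2 give the second part of (6.4). For the first part, $Q_hg=h/M$ implies $n^{-1/2}\sum_jg(Y_j^h)=h+O_P(n^{-1/4})$. □

**LEMMA 6.2.** *Let random probability measures $\Gamma_j$ on $\mathbb R^r$ converge in distribution to $G$, and suppose that $\tau_h\Gamma_j$ is defined and tight. Then $\tau_hG$ is a.s. defined, and every limit in distribution $(G,G')$ of $(\Gamma_j,\tau_h\Gamma_j)$ satisfies $G'=\tau_hG$ a.s.*

**PROOF.** For continuous functions $a,b$ with compact support, the identity

$$\int a\,dG'\int b\,e^{h\cdot u}dG=\int b\,dG'\int a\,e^{h\cdot u}dG$$

holds for $(\Gamma_j,\tau_h\Gamma_j)$ and passes to the limit. A countable dense family of such functions shows that $G'$ is a.s. a multiple of $e^{h\cdot u}G(du)$. By tightness, $G'$ is a probability measure. □

**PROOF OF THEOREM 2.1.** Pass to a subsequence along which $(Z_n,G_n)\to(Z,G)$ in distribution under $F_0$. By Le Cam's third lemma [van der Vaart and Wellner (1996), Theorem 3.10.7], the pair converges under $P_{n,h}$ to the law of $(Z,G)$ weighted by $e^{h\cdot Z-|h|^2/2}$.

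In particular $G_n^h$ is tight, and so is $\Gamma_n^h$. Lemmas 6.1 and 6.2 identify the same limit as the law of $(Z+h,\tau_hG)$. The Laplace transform of $G$ is a.s. finite at all lattice points, and hence everywhere by convexity.

Put $\rho=\tau_{-Z}G$. The map $(z,G)\mapsto\tau_{-z}G$ takes the value $\rho$ at both $(Z,G)$ and $(Z+h,\tau_hG)$. Comparing the two descriptions of the limit gives

$$E\big[a(\rho)\,e^{h\cdot Z-|h|^2/2}\big]=E\,a(\rho)$$

for every $h$ and every bounded measurable $a$. By uniqueness of Laplace transforms, $Z$ is $N(0,I)$ and independent of $\rho$. Finally, $\tau_hG=\tau_{Z+h}\rho$. □

The next three lemmas concern the limit problem with $r=1$. For a law $G$ on the line, define

$$S(G,t)=\int_0^\infty2y\,1\{t\notin I_{2\bar\Phi(y)}(G)\}\,dy.\tag{6.6}$$

Equivalently, $S^{1/2}$ is the positive part of $\bar\Phi^{-1}(\min\{G(-\infty,t],G[t,\infty)\})$. In particular $S(N(z,1),t)=(t-z)^2$, and $S(\cdot,t)$ is weakly continuous at $N(z,1)$.

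**LEMMA 6.3.** *There is a measurable function $\Delta(G,z)\ge0$ such that, for every $z$ and every $G$ with finite variance,*

$$\int S(G,t)\phi(t-z)\,dt+\operatorname{var}(G)\ \ge\ 2+\Delta(G,z).\tag{6.7}$$

*If $\Delta(G_j,z_j)\to0$, then $d(G_j,N(z_j,1))\to0$.*

**PROOF.** Write $I_{2\bar\Phi(y)}(G)=[z+c_y-\ell_y,\ z+c_y+\ell_y]$. The integral in (6.7) equals

$$\int_0^\infty2y\{\bar\Phi(\ell_y+c_y)+\bar\Phi(\ell_y-c_y)\}\,dy.$$

The endpoints of the interval are quantiles of $G$ of orders $\Phi(\mp y)$. If $m$ is the mean of $G$, then

$$\operatorname{var}(G)=\int_0^\infty\sum_\pm(z+c_y\pm\ell_y-m)^2\phi(y)\,dy\ \ge\ \int_0^\infty2\ell_y^2\phi(y)\,dy.$$

For $\ell\ge0$ put

$$e_y(c,\ell)=2y\{\bar\Phi(\ell+c)+\bar\Phi(\ell-c)\}+2\ell^2\phi(y)-4y\bar\Phi(y)-2y^2\phi(y).$$

Each of the last two terms has integral $-1$ over $y>0$. So (6.7) holds with $\Delta=\int_0^\infty e_y(c_y,\ell_y)\,dy$.

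The function $e_y$ is nondecreasing in $|c|$, and strictly increasing in $|c|$ when $\ell>0$. Also

$$\frac{\partial}{\partial\ell}e_y(0,\ell)=4\{\ell\phi(y)-y\phi(\ell)\},$$

which has the sign of $\ell-y$. Since $e_y(0,y)=0$, it follows that $e_y\ge0$, and that $e_y(c,\ell)\to0$ forces $(c,\ell)\to(0,y)$.

If $\Delta(G_j,z_j)\to0$, every subsequence has a further subsequence along which the integrand tends to zero for almost every $y$. Almost all quantiles of $G_j$, less $z_j$, then converge to the standard normal quantiles. □

**LEMMA 6.4.** *Let $\rho$ be a random probability measure with everywhere finite Laplace transform, and let $Z$ be an independent $N(0,1)$ variable. Suppose that*

$$\Pr\{h\notin I_\alpha(\tau_{Z+h}\rho)\}\le\alpha\qquad\text{for all real }h\text{ and }0<\alpha<1.\tag{6.8}$$

*Then $\rho=N(0,1)$ a.s.*

**PROOF.** Write $\rho_z=\tau_z\rho$, and let $m(z)$ be its mean. Then $m'(z)=\operatorname{var}(\rho_z)$.

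*Step 1: a uniform moment bound.* For $z'\ge z+1$ and $t\ge0$, the definition of the tilt gives

$$\rho_{z'}(-\infty,h]\le e^{-t}/\rho_z(h+t,\infty).$$

Take $h=z+1$ and $z'=Z+h$. If $Z\ge0$ and $\rho_z(z+1+t,\infty)>e^{-t/2}$, then $\rho_{Z+h}(-\infty,h]<e^{-t/2}$. By (6.8) and independence,

$$\Pr\{\rho_z(z+1+t,\infty)>e^{-t/2}\}\le4e^{-t/2}.$$

Hence $E\rho_z(z+1+t,\infty)\le5e^{-t/2}$. The left tail is treated in the same way, so

$$\sup_zE\int(u-z)^2\rho_z(du)<\infty.\tag{6.9}$$

In particular, $b(z)=Em(z)-z$ is bounded.

*Step 2: integration of (6.7).* By (6.8), $S(\rho_{Z+h},h)$ is stochastically smaller than $Z^2$. Its mean is therefore at most $1$, and its second moment is at most $3$. Put $k(z,h)=\phi(z-h)\,ES(\rho_z,h)$. For every $h$, the Cauchy–Schwarz inequality gives the second of the bounds

$$\int k(z,h)\,dz\le1,\qquad\int_{|z-h|\ge t}k(z,h)\,dz\le\{6\bar\Phi(t)\}^{1/2}.\tag{6.10}$$

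Define

$$J(x)=\iint_{z\le x<h}k\,dz\,dh-\iint_{h\le x<z}k\,dz\,dh.$$

By (6.10), both integrals are bounded uniformly in $x$. For $x<x'$,

$$\begin{aligned}\int_x^{x'}\!\!\int k\,dh\,dz&=\int_x^{x'}\!\!\int k\,dz\,dh+J(x')-J(x)\\&\le x'-x+J(x')-J(x).\end{aligned}$$

Also

$$\int_x^{x'}E\operatorname{var}(\rho_z)\,dz=x'-x+b(x')-b(x).$$

Add these two relations and apply Lemma 6.3 to obtain

$$\int_x^{x'}E\Delta(\rho_z,z)\,dz\le(J+b)(x')-(J+b)(x).\tag{6.11}$$

*Step 3: the boundary terms.* The right side of (6.11) is bounded, so $E\Delta(\rho_z,z)$ is integrable over the line. We can therefore choose $x_j\to\infty$ with $E\Delta(\rho_{x_j},x_j)\to0$.

Let $\rho_{j,z}$ be the law of $u-x_j$ under $\rho_{x_j+z}$, so that $\rho_{j,z}=\tau_z\rho_{j,0}$. By Lemma 6.3, $\rho_{j,0}\to N(0,1)$ in probability. With (6.9), this gives $b(x_j)\to0$. By (6.9) and Lemma 6.2, $\rho_{j,z}\to N(z,1)$ in probability for every $z$.

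For fixed $h$, the variables $V_j(h)=S(\rho_{j,Z+h},h)$ thus converge to $Z^2$ in probability. They are bounded in $L^2$, so they converge in $L^1$. Now

$$J(x_j)=\int_0^\infty E[V_j(h);\,Z\le-h]\,dh-\int_{-\infty}^0E[V_j(h);\,Z>-h]\,dh.$$

By (6.10) and dominated convergence, both integrals tend to $\int_0^\infty E[Z^2;\,Z>t]\,dt$. Hence $J(x_j)\to0$.

The same argument provides a sequence tending to $-\infty$ along which $J+b\to0$. Then (6.11) gives $\int E\Delta(\rho_z,z)\,dz=0$. For some $z$ we therefore have $\rho_z=N(z,1)$ a.s., and so $\rho=\tau_{-z}\rho_z=N(0,1)$ a.s. □

**LEMMA 6.5.** *Let $\rho$ be a nonrandom probability measure with everywhere finite Laplace transform, and let $v=\Phi(c)$. If $z+c$ is a $v$-quantile of $\tau_z\rho$ for almost every $z$, then $\rho=N(0,1)$.*

**PROOF.** Define $\pi$ as in (2.5), and put $q(x)=\Phi(x\wedge c)-v\Phi(x)$. This function is positive, continuous and bounded by a multiple of $\phi$. Its derivative is $q'(x)=\phi(x)(1\{x\le c\}-v)$.

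Since $\rho$ has at most countably many atoms, the hypothesis says that $\int q'(u-z)\pi(du)=0$ for almost every $z$. Integrating in $z$ shows that $\int q(u-z)\pi(du)$ is constant. In particular, $\sup_z\pi[z,z+1]<\infty$.

Subtract from $\pi$ the multiple of Lebesgue measure that gives the same constant, and convolve the difference with any continuous function of compact support. The result is a bounded function orthogonal to all translates of $q$. By Wiener's theorem, those translates span a dense subspace of $L^1$ if the Fourier transform $\hat q$ has no real zero. In that case the difference vanishes, $\pi$ is a multiple of Lebesgue measure, and $\rho=N(0,1)$.

It remains to examine $\hat q$. We have $\hat q(0)>0$. For $t>0$,

$$\int e^{itx}q'(x)\,dx=e^{-t^2/2}\{\Phi(c-it)-\Phi(c)\}=-i\phi(c)e^{-t^2/2}\int_0^te^{s^2/2+ics}\,ds.$$

The last integral is positive if $c=0$. If $c\ne0$, integration by parts gives

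$$ic\int_0^te^{s^2/2+ics}\,ds=e^{t^2/2+ict}-\Big\{1+\int_0^tse^{s^2/2+ics}\,ds\Big\}.$$

The term in braces has modulus strictly less than $e^{t^2/2}$, so the right side is nonzero. Negative $t$ follows by conjugation. □

Let $m_n$ denote the mean of $G_n$. Under A4, contiguity, A2 and (6.3) with $w_n=U^\pm$ give

$$m_n^h=(1+o_P(1))\int u^+d\Gamma_n^h-(1+o_P(1))\int u^-d\Gamma_n^h+o_P(1).\tag{6.12}$$

**LEMMA 6.6.** *Under A1–A3, each of (b) and (c) implies that $G_n$ is tight. Under A1–A4, so does (d).*

**PROOF.** By A3, the total variation distance between $F_{n,h}^n$ and $P_{n,h}^n$ tends to zero, so we may interchange them.

Suppose that $G_n$ is not tight. Mass then escapes on at least one side, say the right; for the left side use $h=-1$ below. By (6.4) there are a subsequence, $M_n\to\infty$ and $\delta>0$ such that $\Gamma_n^0(M_n,\infty)>\delta$ with probability at least $\delta$. On this event,

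$$\Gamma_n^1(du)\le\delta^{-1}e^{u-M_n}\,\Gamma_n^0(du).$$

Hence $\Gamma_n^1(-\infty,M_n/2]\to0$ and $\int u^-d\Gamma_n^1\to0$ on that event.

By (6.4), every fixed quantile of $G_n^1$ tends to $+\infty$ on an event of probability at least $\delta-o(1)$. This contradicts (b) for $h=1$ and $\alpha<\delta$. It contradicts (c), which persists under $P_{n,1}$ by contiguity. Under A4, (6.12) shows that $m_n^1\to\infty$ on such an event too, which contradicts (d). □

**PROOF OF THEOREM 3.1.** Suppose that (a) holds. By contiguity it also holds under $F_{n,h}$, where $Z_n\to N(h,1)$ in distribution. Convergence of quantiles gives (c), and shows that the probability in (3.2) tends to $1-\alpha$.

Now assume (b) or (c). By Lemma 6.6, Theorem 2.1 applies. To prove (a), it suffices to show that $\rho=N(0,1)$ a.s. for every subsequential limit, since then $\tau_Z\rho=N(Z,1)$.

Under (b), observe that $\{(G,t):t\in I_\alpha(G)\}$ is closed for the product of the weak and Euclidean topologies. By A3, (2.4) and the portmanteau theorem, (6.8) holds. Lemma 6.4 gives the conclusion.

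Under (c), the set of pairs $(G,t)$ for which $t$ is a $v$-quantile of $G$ is likewise closed. Thus $Z+\Phi^{-1}(v)$ is a.s. a $v$-quantile of $\tau_Z\rho$. Since $Z$ and $\rho$ are independent, Lemma 6.5 applies to almost every realization of $\rho$.

Finally assume A4 and either (a) or (d). In both cases $G_n$ is tight, and so are $\Gamma_n^{\pm1}$. The inequality

$$\int e^{\pm u}\,d\Gamma_n^0\le e^{L}/\Gamma_n^{\pm1}[-L,L],\qquad L>0,$$

shows that $\int e^{|u|}d\Gamma_n^0=O_P(1)$. Together with (6.12), this implies that $m_n$ converges jointly with $(Z_n,G_n)$ to the mean of $\tau_Z\rho$ along the subsequences of Theorem 2.1. Hence (a) implies (d).

Conversely, under (d) the mean of $\tau_Z\rho$ is $Z$ a.s. By independence, a.s. the derivative of $\log\int e^{zu}\rho(du)$ equals $z$ for almost every $z$. Thus $\rho=N(0,1)$ a.s., and (a) follows. □

**PROOF OF COROLLARY 4.1.** By Theorem 3.1 and (2.2), each of (ii) and (iii) is equivalent to (i) restricted to $r=1$. The same holds for (iv) under the additional hypothesis, which implies A4.

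It remains to pass from single points to $x_1,\dots,x_r$. The indicators of the sets $(-\infty,x_j]$ have a nonsingular covariance matrix under $F_0$. Standardize the vector of functionals so that A2 holds. The one-dimensional statements make $G_n$ tight.

In any limit given by Theorem 2.1, the same statements determine the means of $r$ linearly independent linear forms, and show that $\tau_Z\rho$ has mean vector $Z$. By independence, a.s. the gradient of $\log\int e^{z\cdot u}\rho(du)$ equals $z$ for almost every $z$. Therefore $\rho=N(0,I)$. This proves (2.1), and (i) follows from (2.2). □
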